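# The Simulation Cost of Exact Bayesian Imputation from Privatized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers that impute confidential records from a privatized release simulate records from the model and reject many of them. We determine how many simulations are needed. We assume a bounded positive likelihood and independent, not necessarily identically distributed records, and we require one sampler to work for every such model. Let $\lambda$ be the largest ratio of posterior to prior variance of an additive statistic, over all these models. The optimal worst-case expected number of simulated datasets for one exact posterior draw of $n$ records lies between $\lambda$ and $O(\lambda\log^3(2n\lambda))$. Allowing a small constant error lowers the first bound by only a constant factor. Up to logarithmic factors, the cost is at most $1+n\sinh^2(\epsilon/2)$ for every $\epsilon$-differentially private mechanism, and some mechanisms require this much. For an $\epsilon$-private $d$-dimensional sum with log-concave noise it is at most $e^\epsilon d$, again up to logarithmic factors. Only simulations are counted: the computation between them can take exponential time.

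## 1 INTRODUCTION

An analyst who sees only a privatized summary can carry out Bayesian inference by imputing the records behind it. The general-purpose methods for this task need very little: they evaluate the public privacy mechanism, and they simulate from the model.

Gong (2022) gives an exact rejection sampler of this kind, whose cost can be exponential in the number $n$ of records. Ju et al. (2022) update one record at a time by Metropolis-within-Gibbs. Xiong and Ju (2025) observe that this wastes simulations. Their SOMA sampler tries each simulated record in all $n$ positions, and they prove that it accepts more often and bound its convergence rate for $n=2$. Their observation raises a basic question. If simulated records may be reused in any way at all, how many does imputation need?

We answer this question for each mechanism and release, in the worst case over models with independent records. There are three contributions.

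- First, we construct a Multiple-Offer-Multiple-Attempts (MOMA) sampler. It returns an exact posterior draw after $O(\lambda\log^3(2n\lambda))$ simulated datasets on average, where $\lambda$ is the variance ratio of Definition 3 (Theorem 6). The record space may be infinite, and no model density is used.
- Second, we show that every exact sampler needs $\lambda$ datasets, and that every sampler with a small constant error needs $\Omega(\lambda)$ (Theorem 9). MOMA is therefore optimal among all algorithms, up to the logarithmic factor.
- Third, we bound $\lambda$ under pure differential privacy and for noisy sums, and we extend exact sampling to the model parameters (Section 5).

These results concern the number of simulations. They do not give polynomial running time for general mechanisms.

Section 2 sets up the problem. Section 3 describes MOMA, Section 4 treats its convergence and optimality, and Section 5 gives the applications. All proofs are in the appendix.

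## 2 PROBLEM FORMULATION AND CHALLENGES

### 2.1 Differential Privacy and Data Release

Records lie in a standard Borel space $\mathbb X$ with at least two points. Fix a release $s_{\rm dp}$ and write $\eta(x)=\eta(s_{\rm dp}\mid x)$ for $x\in\mathbb X^n$. Throughout, $\eta$ is measurable, positive and bounded.

**Definition 1.** The *privacy loss* $\epsilon_\eta$ is the supremum of $\log(\eta(x)/\eta(x'))$ over datasets $x,x'$ that differ in one record.

For an $\epsilon$-differentially private ($\epsilon$-DP) mechanism we use a version of its density with $\epsilon_\eta\le\epsilon$.

**Example 1 (Noisy sums).** Let $t:\mathbb X\to\mathbb R^d$, let $\phi:\mathbb R^d\to\mathbb R$ be convex, and suppose that
$$\eta(x)\propto\exp\Big\{-\phi\Big(s_{\rm dp}-\sum_i t(x_i)\Big)\Big\},\qquad |\phi(z+t(y)-t(y'))-\phi(z)|\le\epsilon\quad\text{for all }z,y,y'.$$
This covers the Laplace mechanisms for histograms, regression and compositional data in Xiong and Ju (2025).

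**Example 2 (One of two counts).** Let $\mathbb X=\{0,1\}^2$, and let $A(x)$ and $B(x)$ count the ones in the first and second bits. Choose one count by a hidden fair coin and release it with Laplace noise of scale $1/\epsilon$. This mechanism is $\epsilon$-DP and permutation invariant. At $s_{\rm dp}=n$ we have $\eta\propto e^{\epsilon A}+e^{\epsilon B}$.

### 2.2 Imputation from Simulated Datasets

A *model* is a product probability measure $f=f_1\otimes\cdots\otimes f_n$. Its imputation target is
$$\pi_f(dx)=\eta(x)f(dx)/Z_f,\qquad Z_f=\int\eta\,df .$$

**Definition 2 (Simulation cost).** A *sampler* knows $\eta$ but not $f$. It requests independent datasets from $f$, performs arbitrary measurable randomized computations, and almost surely stops with an output. Its cost is the supremum over $f$ of the expected number of requests. Let $S_\delta(\eta)$ be the infimum of the cost over samplers whose output is within total variation distance $\delta$ of $\pi_f$ for every $f$.

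Thus $S_0$ is the cost of exact imputation. Call $U(x)=\sum_iu_i(x_i)$ *additive* if the $u_i$ are bounded and measurable.

**Definition 3 (Variance ratio).**
$$\lambda=\lambda(\eta)=\sup\left\{\frac{\operatorname{Var}_{\pi_f}U}{\operatorname{Var}_fU}:\ f\text{ a model},\ U\text{ additive},\ \operatorname{Var}_fU>0\right\}.$$

Along the family of models proportional to $e^{\alpha U}f$, this ratio compares the Fisher information in one posterior draw with that in one simulated dataset. It is a prior-normalized relative of spectral independence (Anari, Liu and Oveis Gharan, 2020).

**Lemma 4.** $\ e^{\epsilon_\eta}\le\lambda\le\big(e^{\epsilon_\eta/2}+\sqrt n\,\sinh(\epsilon_\eta/2)\big)^2$.

### 2.3 Rejection Sampling and One-Record Updates

Rejection sampling uses $\sup\eta/Z_f$ datasets on average. Importance sampling typically needs about $\exp\mathrm{KL}(\pi_f\|f)$ (Chatterjee and Diaconis, 2018), and Block and Polyanskiy (2023) give related bounds for approximate rejection sampling. These methods keep each simulated dataset intact.

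One-record updates face a different obstacle. In Example 2, fix $\epsilon>0$ and let all bits be independent with mean $1/(1+e^\epsilon)$. The posterior is an equal mixture of two product laws, under which $A-B$ has means $\pm\frac n2\tanh(\epsilon/2)$. To pass between them, Metropolis-within-Gibbs and SOMA must visit $\{|A-B|\le1\}$, which has exponentially small posterior mass. Rejection sampling needs $((1+e^\epsilon)/2)^n$ datasets here. MOMA needs $O(n\log^3n)$.

## 3 A MULTIPLE-OFFER-MULTIPLE-ATTEMPTS SAMPLER

MOMA gives every record several offers and considers all combinations of them at once. A second stage, which rarely needs any simulation, removes the remaining bias.

Let $\Lambda\ge\lambda$ be finite. Set
$$K=\lceil(C_0n\Lambda)^6\rceil,\qquad k=\lceil81\Lambda+108\log K\rceil,\qquad r=\lceil4\log^2K\rceil,$$
$$m=2rk,\qquad D=nm,\qquad N=32D^4,\qquad \gamma=4D/K.$$
Since $D=O(n\Lambda\log^3K)$, we can fix the absolute constant $C_0$ so that $128D^5\le K$. In particular $n,\Lambda,k\le K$, $\gamma N\le1$ and $\gamma\le1/2$.

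Stage 1 uses a table of independent entries $Y_{i,j}\sim f_i$, for $i\le n$ and $j\le K$. For $J\in[K]^n$, write $Y_J=(Y_{i,J_i})_{i\le n}$. An entry is generated only when it is first read. At most $m$ entries are read for each record, so $m$ simulated datasets suffice. Let $\nu_f$ be the law of the output of Stage 1.

Stage 2 rests on the following lemma. A *polynomial of degree $D$* is a function $u(G)=\int F\,dG^{\otimes D}$ of a probability measure $G$ on $\mathbb X^n$, with $F$ bounded and measurable. Put $\|u\|=\sup_G|u(G)|$. Let $\widehat G$ be the empirical measure of $N=32D^4$ independent draws from $G$.

**Lemma 5.** For every polynomial $u$ of degree $D$ there is a function $v$ with $\|v\|\le2\|u\|$ and $\mathbb E\,v(\widehat G)=u(G)$ for all $G$.

Let $f^G$ be the product of the marginals of $G$. Appendix A.3 shows that $d\nu_{f^G}/d\pi_{f^G}(x)$ has a version $\rho_x(G)$ that is a polynomial of degree $D$ with $\|\rho_x-1\|\le\gamma/2$. Let $v_x$ be the function that Lemma 5 gives for $u=\rho_x-1$. It does not depend on the unknown model.

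**Algorithm 1 (MOMA).**

**Stage 1.** Start at $J=(1,\dots,1)$ and repeat the following two steps $2r$ times. Then set $x=Y_J$.

1. Independently for each $i$, choose $T_i\subset[K]$ uniformly among the sets of size $k$ that contain $J_i$.
2. Draw a new $J$ from $T_1\times\cdots\times T_n$ with probability proportional to $\eta(Y_J)$.

**Stage 2.**

3. With probability $(1-\gamma)/(1+\gamma)$, return $x$.
4. Otherwise simulate $N$ new datasets, with empirical measure $\widehat G$. With probability $(v_x(\widehat G)+\gamma)/(2\gamma)$, restart Stage 1 with a new table. With the remaining probability, go to step 3.

**Theorem 6 (Exactness and cost).** Suppose $\lambda\le\Lambda<\infty$, and put $L=\log(2n\Lambda)$. For every model $f$, Algorithm 1 returns an exact draw from $\pi_f$. It uses at most $C(\Lambda+L)L^2$ simulated datasets on average, where $C$ is an absolute constant.

**Remark 1.** The move in Stage 1 is known. It is a form of Neal's (2003) update with pools of candidate states, and for $n=1$ it is a form of iterated sampling importance resampling (Andrieu, Lee and Vihola, 2018). Anari and Dereziński (2020) analyze a similar move for distributions with log-concave generating polynomials, and Anari, Liu and Vuong (2022) do so for strongly Rayleigh distributions. What is new here is the analysis for arbitrary likelihoods, the exact correction and the optimality.

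**Remark 2.** Stage 2 is a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005). Its loop is the two-coin method of Gonçalves, Łatuszyński and Roberts (2017), and $v$ is the limit of iterated bootstrap bias correction (Hall and Martin, 1988). Göbel et al. (2024) also obtain exactness from a rare, expensive correction, for targets whose probabilities can be computed. Here they cannot be, because $f$ is unknown.

**Remark 3.** In Example 1 with $t(y)\in\{0,\dots,b\}^d$, dynamic programming over partial sums performs step 2 in $O(nk(nb+1)^d)$ operations. In general step 2 has $k^n$ terms. We make no running-time claim for Stage 2.

## 4 CONVERGENCE AND OPTIMALITY OF MOMA

### 4.1 Convergence of Stage 1

Stage 2 needs a pointwise bound on $d\nu_f/d\pi_f$, which a total variation bound would not supply. We obtain it from hypercontractivity. Fix the table, let $\mu(J)\propto\eta(Y_J)$, and let $Q$ be the transition kernel of steps 1 and 2. Norms are taken under $\mu$.

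**Theorem 7.** Under the assumptions of Theorem 6, for every table, every function $h$ and every $q\ge2$,
$$\|Qh\|_q\le e^{2/K}\|h\|_p,\qquad p=\frac q{1+1/\log K}.$$

**Corollary 8.** Under the same assumptions, every model satisfies $(1-\gamma/2)\pi_f\le\nu_f\le(1+\gamma/2)\pi_f$.

The proof deletes unused offers one at a time, as in the localization schemes of Chen and Eldan (2022), while varying the exponent of a norm, as in Gross (1975). Passing from variances under all tilts to an entropy inequality follows Anari et al. (2021). The logarithmic gain from small marginals was used by Anari, Liu and Vuong (2022).

### 4.2 Lower Bound on the Simulation Cost

**Theorem 9 (Main theorem).** There are absolute constants $c,C,\delta_0>0$ such that every bounded positive likelihood on $\mathbb X^n$ satisfies
$$\lambda\le S_0(\eta)\le C\lambda\log^3(2n\lambda)\qquad\text{and}\qquad S_{\delta_0}(\eta)\ge c\lambda .$$
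In particular, these costs are finite if and only if $\epsilon_\eta<\infty$.

Exactness therefore costs at most a polylogarithmic factor more than accuracy $\delta_0$. The bound $S_0\ge\lambda$ is a sequential Cramér–Rao argument, of the kind that Mendo (2019) uses for Bernoulli factories. The substance of the theorem is that this bound is nearly attained for every likelihood.

**Remark 4.** Definition 2 includes models whose records have different laws. For a particular mechanism, a sampler restricted to identically distributed records might be cheaper. We leave that refinement open. The lower bounds in Corollaries 10 and 12 do hold under this restriction.

## 5 APPLICATIONS TO PRIVACY MECHANISMS

### 5.1 Imputation Given a Private Release

Write $\Gamma=1+n\sinh^2(\epsilon/2)$. For $\epsilon\le1$ this has order $1+n\epsilon^2$.

**Corollary 10.** If $\epsilon_\eta\le\epsilon$, then $S_0(\eta)\le C\,\Gamma\,(\epsilon+\log 2n)^3$. In Example 2, every sampler that is exact for all identically distributed models needs at least $\Gamma/2$ datasets on average for one of them.

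For noisy sums, the dependence on $n$ is only logarithmic.

**Theorem 11.** In Example 1, at every release,
$$\lambda\le e^\epsilon\{2+4d(\epsilon+\log n)\}.$$
Hence $S_0(\eta)\le Ce^\epsilon d\,(\epsilon+\log 2nd)^4$. For each $\epsilon>0$ and $d\le n$, some mechanism of this form has $\lambda\ge\frac d2\tanh^2(\epsilon/2)$.

### 5.2 Inference on Parameters

**Corollary 12.** Suppose $\epsilon_\eta\le\epsilon$. Let $f^{(1)},\dots,f^{(M)}$ be models with known weights $p_j>0$. An exact draw of $(j,x)$ from the law proportional to $p_j\eta(x)f^{(j)}(dx)$ can be obtained from $C\,\Gamma\,(\epsilon+\log2n)^3$ datasets per model on average.

Conversely, take a single Laplace count with $s_{\rm dp}=n$, and $M=2$ with equal weights. A method that draws $j$ exactly for all identically distributed models needs $(\Gamma-1)/2$ pairs of datasets on average in the worst case.

For a prior $p(\theta)$ and a proposal $q$, take $M=2$ with weights $p(\theta)q(\theta'\mid\theta)$ and $p(\theta')q(\theta\mid\theta')$. Then $j$ is Barker's accept–reject decision for the marginal posterior of $\theta$. That chain can thus be run exactly, with no imputed data carried between iterations.

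### 5.3 A Bound for a Given Model

The quantity $\lambda$ is a worst case over models. For one model, a single recombination gives a complementary approximate guarantee.

**Proposition 13.** Suppose $\epsilon_\eta\le\epsilon$. Fill a table with any number $\ell$ of datasets from $f$, and draw $J\in[\ell]^n$ with probability proportional to $\eta(Y_J)$. Let $\widehat Z=\ell^{-n}\sum_J\eta(Y_J)$. Then
$$\|\operatorname{Law}(Y_J)-\pi_f\|_{\rm TV}\le\tfrac12\,\mathbb E\big|\widehat Z/Z_f-1\big|\le\sqrt{e^\epsilon\,\mathrm{KL}(\pi_f\|f)/\ell}.$$

Here $\widehat Z$ is the product-form estimator studied by Kuntz, Crucinio and Johansen (2022). Under privacy, the sample size it requires is linear in the divergence rather than exponential.

## A PROOFS AND TECHNICAL RESULTS

In Sections A.1–A.4 we write $\epsilon=\epsilon_\eta$.

### A.1 Proofs of Section 2

Suppose $\epsilon<\infty$. Let $g_i$ be the density, with respect to $f_i$, of $x_i$ given $x_{<i}$ under $\pi_f$. It has mean one and takes values in $[a,ae^\epsilon]$ for some $a\le1$. Hence
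$$g_i\le e^\epsilon,\qquad \operatorname{Var}_{f_i}g_i\le(1-a)(ae^\epsilon-1)\le\sinh^2(\epsilon/2).\tag{1}$$
The records may be taken in any order. So one-record marginals of $\pi_f$ have density at most $e^\epsilon$, and two-record marginals have density at most $e^{2\epsilon}$.

**Proof of Lemma 4.** If $x$ and $x'$ differ in one record, then $f=(1-\alpha)\delta_{x'}+\alpha\delta_x$ is a model. Let $U$ indicate that this record takes its value in $x$. As $\alpha\to0$, the variance ratio tends to $\eta(x)/\eta(x')$. This gives the lower bound.

For the upper bound, center each $u_i$ under $f_i$ and let $m_i=\mathbb E_{\pi_f}[u_i(x_i)\mid x_{<i}]$. The terms $u_i-m_i$ are orthogonal under $\pi_f$, so their sum has second moment at most $e^\epsilon\operatorname{Var}_fU$. By (1) and Cauchy–Schwarz,
$$\Big|\sum_im_i\Big|\le\sinh(\epsilon/2)\sqrt{n\operatorname{Var}_fU}.$$
The triangle inequality in $L^2(\pi_f)$ finishes the proof. ∎

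Tilting a model by $e^{\alpha U}$ gives another model, whose posterior is the same tilt of $\pi_f$. Multiplying the variance comparison at $\alpha$ by $1-\alpha$ and integrating over $[0,1]$ yields
$$\log\mathbb E_{\pi_f}e^{U-\mathbb E_{\pi_f}U}\le\lambda\log\mathbb E_fe^{U-\mathbb E_fU}.\tag{2}$$

**Lemma 14.** For every table, the likelihood $J\mapsto\eta(Y_J)$ on $[K]^n$ has variance ratio at most $\lambda$.

*Proof.* Only repeated entries need attention. Fix a product prior on $J$, and let $f$ be the resulting law of $x=Y_J$. Given $x$, the indices are independent, with the same conditional laws under prior and posterior. For additive $U(J)$, the function $\bar U(x)=\mathbb E[U\mid x]$ is additive. The posterior variance of $U$ is
$$\operatorname{Var}_{\pi_f}\bar U+\sum_i\mathbb E_{\pi_f}\operatorname{Var}(u_i\mid x_i)\le\lambda\operatorname{Var}_f\bar U+e^\epsilon\sum_i\mathbb E_f\operatorname{Var}(u_i\mid x_i).$$
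Since $e^\epsilon\le\lambda$, this is at most $\lambda$ times its prior variance. ∎

### A.2 Proofs of Section 4.1

For a box $T=\prod_iT_i$, let $\mu_T$ be $\mu$ conditioned on $T$. In step 1, if $J\sim\mu$, then $J$ has law $\mu_T$ given $T$. Therefore $Qh(J)=\mathbb E[\mu_T(h)\mid J]$, and $Q$ is reversible with respect to $\mu$.

**Lemma 15.** Suppose $|T_i|\ge\tau$ for all $i$, and $w=\log(\tau/\Lambda)-2>0$. Let $\xi$ be a probability measure on $T$. Put $a_{ij}=\mu_T(J_i=j)$ and $b_{ij}=\xi(J_i=j)$ for $j\in T_i$. Then
$$\sum_{i,j}\frac{(b_{ij}-a_{ij})^2}{1-a_{ij}}\le\frac{\mathrm{KL}(\xi\|\mu_T)}w.$$

*Proof.* Let $z=\log(\tau/\Lambda)$, $d_{ij}=b_{ij}-a_{ij}$ and $U(J)=z\sum_id_{i,J_i}$. The measure $\mu_T$ is the posterior for the uniform prior on $T$. Lemma 14, (2) and $\log y\le y-1$ give
$$\log\mu_T\big(e^{U-\mu_T(U)}\big)\le\frac\Lambda\tau\sum_{i,j}\big(e^{zd_{ij}}-1-zd_{ij}\big)\le\sum_{i,j}d_{ij}^2.$$
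The last step uses $d_{ij}\le1$ and the fact that $(e^y-1-y)/y^2$ is increasing. The variational formula for relative entropy now gives
$$\mathrm{KL}(\xi\|\mu_T)\ge(z-1)\sum_{i,j}d_{ij}^2.$$
Finally, $a_{ij}\le e^\epsilon/|T_i|\le e^{-z}$, and $(1-e^{-z})(z-1)\ge z-2$. ∎

**Proof of Theorem 7.** We may assume $h>0$.

*Step 1: deleting offers.* Draw $J\sim\mu$ and start from $T_i(0)=[K]$. Delete each $j\ne J_i$ from $T_i$ after an independent exponential time of rate one. The likelihood of the history up to time $s$ is the same for all $J\in T(s)$. Given that history, $J$ therefore has law $\mu_{T(s)}$. So $T(s)$ is a Markov chain that deletes $(i,j)$ at rate $1-a_{ij}$.

Set
$$\tau_s=\tfrac12Ke^{-s},\qquad w_s=\log(\tau_s/\Lambda)-2,\qquad\beta_s=1+1/w_s,\qquad p_s=q/\beta_s.$$
Stop at the time $s_1$ with $\tau_{s_1}=k/4$. Since $k\ge4e^3\Lambda$, we have $w_s\ge1$, $\beta_s\le2$ and $p_s\ge1$ on $[0,s_1]$. Also $\beta_s'=1/w_s^2$, and $p_0\le p$ because $w_0\le\log K$.

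Let $\mathcal G$ be the event that, for every $i$, we have $|T_i(s)|\ge\tau_s$ throughout $[0,s_1]$ and $|T_i(s_1)|\le k$. The size $|T_i(s)|$ has law $1+\operatorname{Bin}(K-1,e^{-s})$.

Divide $[0,s_1]$ into fewer than $K$ intervals of length at most $\log(4/3)$. The lower bound on $|T_i|$ holds on a whole interval if $|T_i(s)|\ge\frac23Ke^{-s}$ at its right endpoint. Since $Ke^{-s}\ge k/2$, Chernoff's bound shows that this fails with probability at most $e^{-k/36}$. The upper bound at $s_1$ fails with probability at most $e^{-k/6}$. Hence
$$\mathbb P(\mathcal G^c)\le nKe^{-k/36}\le1/K.$$

*Step 2: a supermartingale.* Define $\Phi(s,T)=\mu_T(h^{p_s})^{\beta_s}$. Let $\xi\propto h^{p_s}\mu_T$, with marginals $b_{ij}$. Since $\beta_sp_s$ is constant,
$$\partial_s\log\Phi=-\beta_s'\,\mathrm{KL}(\xi\|\mu_T).\tag{3}$$
Deleting $(i,j)$ multiplies $\Phi$ by $(1+y_{ij})^{\beta_s}$, where $y_{ij}=(a_{ij}-b_{ij})/(1-a_{ij})\ge-1$.

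For $1\le\beta\le2$, concavity gives $(1+y)^{\beta-1}\le1+(\beta-1)y$. Multiplying by $1+y$,
$$(1+y)^\beta\le1+\beta y+(\beta-1)y^2.$$
Moreover $\sum(1-a_{ij})y_{ij}=0$. While all $|T_i|\ge\tau_s$, Lemma 15 therefore bounds the drift due to jumps by
$$\Phi\,(\beta_s-1)\sum_{i,j}\frac{(b_{ij}-a_{ij})^2}{1-a_{ij}}\le\Phi\,\frac{\mathrm{KL}(\xi\|\mu_T)}{w_s^2}.$$
This is cancelled by (3). Thus $\Phi(s,T(s))$, stopped when some $|T_i|$ first falls below $\tau_s$, is a nonnegative supermartingale. As $p_{s_1}\ge1$, we obtain
$$\mathbb E\big[\mu_{T(s_1)}(h)^q;\ \mathcal G\big]\le\Phi(0,T(0))\le\|h\|_p^q.\tag{4}$$

*Step 3: returning to $Q$.* The event $\mathcal G$ depends only on the size processes, which are independent of $J$. Given $J$ and these processes, the $T_i(s_1)$ are independent uniform sets of the given sizes containing $J_i$.

On $\mathcal G$, enlarge each set uniformly at random to size $k$, obtaining a box $T'$. Conditionally on $\mathcal G$, the pair $(J,T')$ has the law produced by step 1 of Algorithm 1. Also $\mu_{T'}(h)=\mathbb E[\mu_{T(s_1)}(h)\mid T',\mathcal G]$. Two applications of Jensen's inequality and (4) give
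$$\|Qh\|_q^q\le\mathbb E[\mu_{T'}(h)^q\mid\mathcal G]\le(1-1/K)^{-1}\|h\|_p^q.\qquad∎$$

**Proof of Corollary 8.** Apply Theorem 7 along the exponents $q_j=2(1+1/\log K)^j$. We have $q_r\ge K^2$, and $\min\mu\ge(Ke^\epsilon)^{-n}\ge K^{-2n}$. Hence
$$\|Q^rh\|_\infty\le K^{2n/K^2}\|Q^rh\|_{q_r}\le e^{3r/K}\|h\|_2.$$
The densities $\kappa_J=Q^r(J,\cdot)/\mu$ therefore satisfy $\|\kappa_J-1\|_2^2\le e^{6r/K}-1$. By reversibility,
$$\Big|\frac{Q^{2r}(J,J')}{\mu(J')}-1\Big|=\big|\langle\kappa_J-1,\kappa_{J'}-1\rangle_\mu\big|\le e^{6r/K}-1.\tag{5}$$

Now let $\bar\pi$ be the law of $Y_J$ when the table is random and $J\sim\mu$. Put $\widehat Z=K^{-n}\sum_J\eta(Y_J)$. By symmetry,
$$\frac{d\bar\pi}{df}(x)=\eta(x)\,\mathbb E\big[\widehat Z^{-1}\mid Y_{(1,\dots,1)}=x\big].$$
After one entry is changed, the terms of $\widehat Z$ that use it total at most $e^\epsilon/K$ times the old value of $\widehat Z$. So the change multiplies $\widehat Z$ by at most $1+\Lambda/K$. Any two values of $d\bar\pi/d\pi_f$ therefore differ by a factor of at most $e^{n\Lambda/K}$. Its mean is one, so it lies in $[e^{-n\Lambda/K},e^{n\Lambda/K}]$.

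Combine this with (5) and $6r+n\Lambda\le D$. The relative error is at most $2D/K=\gamma/2$. ∎

### A.3 Proofs of Section 3

**Proof of Lemma 5.** Define $\mathcal Bu(G)=\mathbb E\,u(\widehat G)$. Expanding $\widehat G^{\otimes D}$ shows that $\mathcal B$ maps polynomials of degree $D$ to polynomials of degree $D$. We claim that, for all such $u$,
$$\|\mathcal Bu-u\|\le\tfrac12\|u\|.\tag{6}$$

Markov's polynomial inequality states that a real polynomial of degree at most $D$, bounded by one on $[0,1]$, has derivative bounded by $2D^2$ there. Let $\mathcal H$ be the second derivative of $u$ at a probability measure $H$, viewed as a quadratic form. Applying the inequality twice on the segment from $H$ to any probability measure $G'$ gives $|\mathcal H(G'-H)|\le4D^4\|u\|$. The identity
$$\mathcal H(G'-G'')=2\mathcal H(G'-H)+2\mathcal H(G''-H)-4\mathcal H\big(\tfrac12(G'+G'')-H\big)$$
then gives $|\mathcal H(G'-G'')|\le32D^4\|u\|$ for all probability measures $G',G''$.

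Let $X_1,\dots,X_N$ be the draws, and put
$$G_j=\frac1N\Big(\sum_{l\le j}\delta_{X_l}+(N-j)G\Big).$$
Then $G_0=G$, $G_N=\widehat G$ and $G_j-G_{j-1}=(\delta_{X_j}-G)/N$. In the Taylor expansion of $u(G_j)$ at $G_{j-1}$, the linear term has conditional mean zero. The remainder is at most $16D^4\|u\|/N^2$. Summing over $j$ proves (6).

The series $v=\sum_{j\ge0}(I-\mathcal B)^ju$ therefore converges uniformly. It satisfies $\|v\|\le2\|u\|$ and $\mathcal Bv=u$. ∎

**Proof of Theorem 6.** Feed Stage 1 from an $n\times m$ array $W$ of simulated records, assigning the next unused value whenever a new table entry is read. The output is $W_J$ for some $J\in[m]^n$. Its conditional probability $P(J\mid W)$ does not involve $f$. Define
$$\rho_x(G)=\frac{Z_{f^G}}{\eta(x)}\sum_{J\in[m]^n}\mathbb E_{f^G}\big[P(J\mid W)\ \big|\ W_J=x\big],$$
where the expectation fixes the entries $W_J$ and integrates the others. This is a version of $d\nu_{f^G}/d\pi_{f^G}(x)$. It involves $n+n(m-1)=D$ integrations against marginals of $G$, so it is a polynomial of degree $D$.

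If $f^G(\{x\})>0$, Corollary 8 gives $|\rho_x(G)-1|\le\gamma/2$. For general $G$, apply this to $(1-\alpha)G+\alpha\delta_x$ and let $\alpha\to0$. Lemma 5 thus gives $|v_x|\le\gamma$, and step 4 uses a valid probability. The series defining $v_x$ is jointly measurable in $x$ and the draws.

Given $x$, one pass through Stage 2 returns $x$ with probability $(1-\gamma)/(1+\gamma)$. It restarts with probability $(\rho_x(f)-1+\gamma)/(1+\gamma)$. So $x$ is eventually accepted with probability $(1-\gamma)/\rho_x(f)$, and
$$\nu_f(dx)\,\frac{1-\gamma}{\rho_x(f)}=(1-\gamma)\,\pi_f(dx).$$
The output is therefore exact, and Stage 1 runs $1/(1-\gamma)$ times on average. Each run is followed by at most $2\gamma/(1-\gamma)$ executions of step 4 on average. The expected cost is at most
$$\frac1{1-\gamma}\Big(m+\frac{2\gamma N}{1-\gamma}\Big)\le2m+8=O\big((\Lambda+L)L^2\big).\qquad∎$$

### A.4 Proof of Theorem 9

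The upper bound is Theorem 6 with $\Lambda=\lambda$.

For the lower bounds, consider any sampler of finite cost. Let $R$ be its number of requests and $O_f$ its output law. For the pairs of models used below, Wald's identity for the log-likelihood ratio and the data processing inequality give
$$\mathrm{KL}(O_f\|O_{f'})\le\mathbb E_fR\cdot\mathrm{KL}(f\|f').\tag{7}$$

*Exact samplers.* Take $f'\propto e^{\alpha U}f$ and let $\alpha\to0$. Then (7) becomes
$$\mathbb E_fR\ge\operatorname{Var}_{\pi_f}U/\operatorname{Var}_fU,\tag{8}$$
so $S_0\ge\lambda$.

*Approximate samplers.* Suppose $\lambda<\infty$. We find two models with
$$\mathrm{KL}(f\|f')\le64/\lambda,\qquad\|\pi_f-\pi_{f'}\|_{\rm TV}\ge c_1,$$
for an absolute constant $c_1>0$. With $\delta_0=c_1/4$, Pinsker's inequality and (7) then give $\mathbb E_fR\ge c\lambda$.

**Case (a): $\lambda\le32e^\epsilon$.** Choose $x,x'$ differing in one record, with $b=\eta(x)/\eta(x')\ge e^\epsilon/2$. Let $f=\delta_{x'}$ and $f'=(b\delta_{x'}+\delta_x)/(b+1)$. The posteriors are at distance $1/2$, and $\mathrm{KL}(f\|f')\le1/b\le64/\lambda$.

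**Case (b): $\lambda>32e^\epsilon$.** Choose $f$ and $f_i$-centered functions $u_i$ with $\operatorname{Var}_fU=1/\lambda$ and $\operatorname{Var}_{\pi_f}U\ge1/2$. Split $u_i=v_i+w_i$, where $w_i=u_i\mathbf 1\{|u_i|>1\}$, and write $U=V+W$ accordingly. Then
$$\sum_i\mathbb E_f|w_i|\le\sum_i\mathbb E_fw_i^2\le1/\lambda.$$
The marginal bounds after (1) give
$$\mathbb E_{\pi_f}W^2\le e^\epsilon/\lambda+e^{2\epsilon}/\lambda^2\le1/25.$$
Hence $\operatorname{Var}_{\pi_f}V\ge1/4$.

Since $|v_i|\le1$,
$$\log\mathbb E_fe^{\pm(V-\mathbb E_fV)}\le\sum_i\mathbb E_fv_i^2\le1/\lambda.$$
In particular $f'\propto e^Vf$ satisfies $\mathrm{KL}(f\|f')\le1/\lambda$. By (2), $\mathbb E_{\pi_f}e^{\pm(V-\mathbb E_{\pi_f}V)}\le e$.

It follows that $\zeta=\log(d\pi_{f'}/d\pi_f)$ equals $V-\mathbb E_{\pi_f}V$ minus a constant in $[0,1]$. Under $\pi_f$, its second moment is at least $1/4$ and its fourth moment is bounded by an absolute constant. By the Paley–Zygmund inequality, $|\zeta|\ge1/4$ with probability at least an absolute constant. Thus $\|\pi_f-\pi_{f'}\|_{\rm TV}=\frac12\mathbb E_{\pi_f}|e^\zeta-1|\ge c_1$.

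Finally, Lemma 4 shows that $\lambda=\infty$ exactly when $\epsilon=\infty$. In that case the construction of Case (a) allows arbitrarily large $b$, so no finite cost suffices. ∎

### A.5 Proofs of Section 5

**Proof of Corollary 10.** Since $e^{\epsilon/2}\le1+2\sinh(\epsilon/2)$, Lemma 4 gives $\lambda\le10\Gamma$. Apply Theorem 6.

For the lower bound, let all bits be independent with mean $a=1/(1+e^\epsilon)$, and take $U=A-B$. The posterior chooses one of the two bit positions at random and changes its mean to $1/2$. Therefore
$$\frac{\operatorname{Var}_{\pi_f}U}{\operatorname{Var}_fU}\ge\frac{2na(1-a)+n^2(\frac12-a)^2}{2na(1-a)}=1+\frac n2\sinh^2(\epsilon/2).$$
The tilted models used in (8) still have identically distributed records. ∎

**Proof of Theorem 11.** Let $X,X'$ be independent draws from $\pi_f$. For $\sigma\in\{\pm1\}^n$, form $(X^\sigma,X'^\sigma)$ by exchanging $X_i$ and $X_i'$ wherever $\sigma_i=-1$. These exchanges preserve $f\otimes f$. So if $\sigma$ is drawn with probability proportional to $\eta(X^\sigma)\eta(X'^\sigma)$, the new pair again has law $\pi_f\otimes\pi_f$.

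Put
$$\Delta_i=t(X_i)-t(X_i'),\qquad\Delta_\sigma=\sum_i\sigma_i\Delta_i,\qquad z=s_{\rm dp}-\tfrac12\sum_i\big(t(X_i)+t(X_i')\big).$$
The weight of $\sigma$ is proportional to
$$\omega(\sigma)=\exp\{2\phi(z)-\phi(z-\Delta_\sigma/2)-\phi(z+\Delta_\sigma/2)\},$$
and $\omega\le1$ by convexity.

Call $\sigma$ *balanced* if $\Delta_\sigma$ is a combination of at most $d$ of the $\Delta_i$ with coefficients in $[-1,1]$. Convexity and the privacy condition give $\phi(y+\alpha\Delta_i)\le\phi(y)+|\alpha|\epsilon$ for $|\alpha|\le1$. Hence $\omega(\sigma)\ge e^{-d\epsilon}$ for balanced $\sigma$.

The theorem of Hobby and Rice (1965) states that any $d$ integrable functions on an interval are all orthogonal to some $\pm1$-valued function with at most $d$ sign changes. Apply it to the coordinates of the function equal to $\sigma_i\Delta_i$ on $(i-1,i]$. Round the average of the sign function on each unit interval to a nearest sign $\tau_i$. At most $d$ averages change, each by at most one, so $(\sigma_i\tau_i)_i$ is balanced.

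The sequence $\tau$ has at most $d$ sign changes, and we may take $\tau_1=1$. There are at most $n^d$ such sequences. Since $\sigma$ was arbitrary, at least a fraction $n^{-d}$ of all sign vectors are balanced. The law of $\sigma$ thus has density at most $e^H$ with respect to uniform signs, where $H=d(\epsilon+\log n)$.

Let $e_i=u_i(X_i)-u_i(X_i')$ and $v=\sum_ie_i^2$. If $v>0$, uniform signs satisfy $\mathbb E\exp\{(\sum_i\sigma_ie_i)^2/(4v)\}\le\sqrt2$. Jensen's inequality then gives
$$\mathbb E\Big[\Big(\sum_i\sigma_ie_i\Big)^2\ \Big|\ X,X'\Big]\le(4H+2)v.$$
The sum inside equals $U(X^\sigma)-U(X'^\sigma)$. Taking expectations,
$$\operatorname{Var}_{\pi_f}U\le(4H+2)\sum_i\operatorname{Var}_{\pi_f}u_i\le(4H+2)e^\epsilon\operatorname{Var}_fU.$$
This bounds $\lambda$, and Theorem 6 bounds the cost.

For the last claim, take $\mathbb X=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}\subset\mathbb R^d$, $t(y)=y$, $s_{\rm dp}=0$ and
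$$\phi(z)=\frac\epsilon2\max_{y\in\{\pm1\}^d}\Big(\langle y,z-y\rangle-\Big|\sum_jy_j\Big|\Big).$$
This function is convex and $(\epsilon/2)$-Lipschitz in $\ell_1$, and $e^{-\phi}$ is integrable. On $\{\pm1\}^d$ it equals $-\frac\epsilon2|\sum_jz_j|$.

Let record $i\le d$ be uniform on $\pm\mathbf e_i$, let the other records be zero, and let $U$ be the sum of the $d$ signs. The posterior is proportional to $e^{\epsilon|U|/2}f$. It is symmetric and dominates one half of the law proportional to $\cosh(\epsilon U/2)f$. So $\operatorname{Var}_{\pi_f}U\ge\frac12d^2\tanh^2(\epsilon/2)$, while $\operatorname{Var}_fU=d$. ∎

**Proof of Corollary 12.** Treat $(x_i^{(1)},\dots,x_i^{(M)})$, with independent components from the $M$ models, as a single record. The likelihood $\sum_jp_j\eta(x^{(j)})$ has privacy loss at most $\epsilon$. Draw from its posterior by Corollary 10, then choose $j$ with probability proportional to $p_j\eta(x^{(j)})$. The pair $(j,x^{(j)})$ has the required law.

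For the converse, use the model and the tilt $e^{\alpha(A-B)}$ from the proof of Corollary 10, with the two bit positions as the two models. At $\alpha=0$, the log-odds of $j=1$ are zero and have derivative $2n(\frac12-a)$. So $j$ has Fisher information $n^2(\frac12-a)^2$, while one pair of datasets has $2na(1-a)$. Their ratio is $(\Gamma-1)/2$, and (7) applies. ∎

**Proof of Proposition 13.** Let $P_0$ be the law of the table. Define $P$ by drawing $X\sim\pi_f$, placing each $X_i$ at an independent uniform position in row $i$, and filling the other positions from $f_i$. Then $dP/dP_0=\widehat Z/Z_f$. Under $P$, the selected dataset $Y_J$ has law $\pi_f$. This gives the first inequality.

Given $X_{<i}$ and the earlier rows, row $i$ has density $\ell^{-1}\sum_jg_i(Y_{i,j})$ with respect to $f_i^{\otimes\ell}$. Its relative entropy is at most $\operatorname{Var}_{f_i}(g_i)/\ell$. For $0\le g\le e^\epsilon$ we have $(g-1)^2\le2e^\epsilon(g\log g-g+1)$. Convexity and the chain rule therefore give
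$$\mathrm{KL}(P\|P_0)\le\frac{2e^\epsilon}\ell\sum_i\mathbb E_{\pi_f}\mathrm{KL}(g_if_i\|f_i)=\frac{2e^\epsilon}\ell\,\mathrm{KL}(\pi_f\|f).$$
Pinsker's inequality completes the proof. ∎
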